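# Implicit Bias with a Bias Term: Generic Nondegeneracy of the Multiclass Max-Margin Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, gradient descent on the cross-entropy loss approaches the direction of the multiclass support vector machine (SVM). The sharper statement, that the weights stay within bounded distance of the SVM solution times $\log t$, rests on a nondegeneracy assumption. Soudry et al. and Ravi et al. conjectured that it holds for almost every dataset. We settle this question for classifiers with a trainable bias. Their augmented features lie in a null set, so no almost-everywhere theorem for unconstrained features covers them.

For every dimension, sample size and number of classes, and for almost every separable dataset containing every class, the active SVM constraints are linearly independent and all their multipliers are positive. The residual of gradient descent therefore converges, and the multipliers give the limiting probabilities among incorrect classes at every support example. For sparse soft labels, as in next-token prediction, the bias changes the answer. Without a bias, the residual converges for almost every separable dataset. With a bias, it is unbounded on an explicit open set of datasets with four examples and five classes.

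**Keywords:** implicit bias, multiclass SVM, strict complementarity, bias term, soft labels, combinatorial rigidity.

## 1 Introduction

Gradient descent selects one classifier among the many that separate a training set. For almost every separable binary dataset, its iterates equal $\widehat W\log t+O(1)$, where $\widehat W$ is the hard-margin SVM solution (Soudry et al., 2018). The exceptional datasets have a support vector with a zero multiplier, and they can produce an additional term of order $\log\log t$.

The same statement was originally asserted for several classes. The revised version of Soudry et al. (2018) explains that the binary genericity argument does not carry over. It adds the missing property as an assumption and conjectures that it holds almost everywhere. Ravi et al. (2024) make the same assumption and conjecture. The difficulty is that one example supplies $K-1$ constraints, which cannot be perturbed separately.

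**A bias term removes the most useful perturbation.** Without a bias, rescaling an example changes the margin required of it and leaves its constraint directions fixed. With a bias, every feature vector ends in the constant $1$, and this freedom disappears. We will see that accidental ties can then survive every small perturbation of the inputs.

We therefore ask: *when a classifier has a bias, can a competing class lie exactly on the margin, yet carry no weight in the SVM solution, on a set of datasets of positive measure?*

**For ordinary classification, it cannot.** We show that such a tie would force two groups of classes to have equal average scores. This would force a linear relation among their slopes, and a minimal relation would prevent some class from ever being predicted.

**Our contributions are as follows.** **Nondegeneracy with a bias.** We prove generic strict complementarity and uniqueness of the multipliers, with no restriction on dimension or sample size (Theorem 1). **A separation for soft labels.** Strict complementarity is generic for every pattern of label supports without a bias, but can fail on an open set with one (Theorems 2 and 3). **Consequences for training.** Strict complementarity is equivalent to boundedness of the residual and also to its convergence (Proposition 1).

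## 2 Related work

**Implicit bias.** The closest results are Theorem 7 of Soudry et al. (2018, revised version) and the main theorem of Ravi et al. (2024). Both obtain a bounded multiclass residual under the assumption studied here. Recent work on in-context classification still imposes an assumption of this kind (arXiv:2612.12209, Assumption B.2). Convergence in direction does not require it (Lyu and Li, 2020), but does not bound the residual. Wang et al. (2021) describe the active constraints in highly overparameterized models. Thrampoulidis (2024) introduced the max-margin problem for sparse soft labels and proved directional convergence to its solution.

**Genericity in optimization.** Strict complementarity is generic when the objective can be tilted and the constraints shifted independently (Spingarn and Rockafellar, 1979; Drusvyatskiy et al., 2016). Moving the inputs of a multiclass SVM provides neither freedom. Theorem 3 shows that the conclusion can then be false.

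**Scene analysis.** Ties among affine scores describe hyperplanes meeting above prescribed points. We use Whiteley's (1989) count for the generic independence of such incidences. Our deformations of the data adapt the classical projective invariance of these configurations. Rank information alone does not decide whether a multiplier vanishes, because multipliers also depend on the norm and on the required margins.

## 3 What is trained and what can degenerate

**Models and targets.** There are $K\ge2$ classes and $N$ examples with features $X=(x_1,\dots,x_N)$, where $x_n\in\mathbb R^d$ and $d\ge2$. In the *linear model* the features are unconstrained. In the *affine model* $x_n=(\bar x_n,1)$, so the last weight of each class is its bias. Write $\ell=(0,\dots,0,1)\in\mathbb R^d$.

Example $n$ has a target distribution $q_n$ with support $Y_n\subsetneq[K]$. Fix an anchor $y_n\in Y_n$. The labels are *hard* if every $Y_n=\{y_n\}$. For $W\in\mathbb R^{K\times d}$ with rows $w_k$, put $p_n(W)=\operatorname{softmax}(Wx_n)$ and

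$$
\mathcal L(W)=-\sum_{n,k}q_{nk}\log p_{nk}(W),\qquad W_{t+1}=W_t-\eta\nabla\mathcal L(W_t).
$$

**The max-margin problem.** Let $G_{nk}=(e_{y_n}-e_k)x_n^\top$ and $M_{nk}(W)=\langle G_{nk},W\rangle=(w_{y_n}-w_k)\cdot x_n$. Matrix norms and inner products are Frobenius. The SVM solution is

$$
\widehat W=\arg\min_W\tfrac12\|W\|^2\quad\text{subject to}\quad
M_{nk}(W)=0\ \ (k\in Y_n),\qquad M_{nk}(W)\ge1\ \ (k\notin Y_n). \tag{1}
$$

The norm includes the biases, since they are trained like the other weights. The dataset is *separable* if (1) is feasible.

**Active pairs and multipliers.** Let $\mathcal S=\{(n,k):k\notin Y_n,\ M_{nk}(\widehat W)=1\}$ and $\mathcal E=\operatorname{span}\{G_{nk}:k\in Y_n\}$. For hard labels $\mathcal E=\{0\}$. The KKT conditions provide $\alpha\ge0$ with

$$
\widehat W-\sum_{(n,k)\in\mathcal S}\alpha_{nk}G_{nk}\in\mathcal E. \tag{2}
$$

The problem is *strictly complementary* if some such $\alpha$ is positive on all of $\mathcal S$.

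The targets are fixed throughout. We call $X$ *generic* if its free coordinates are algebraically independent over $\mathbb Q$. In either model, almost every $X$ is generic.

## 4 Can a competitor lie on the margin without supporting it?

### 4.1 Hard labels exclude accidental ties

Our main result shows that every active competitor contributes to the solution, and that its contribution is uniquely determined.

**Theorem 1 (Nondegeneracy with a bias).** *Consider the affine model with hard labels, and suppose every class has an example. For every generic separable $X$, the matrices $G_{nk}$, $(n,k)\in\mathcal S$, are linearly independent, and the unique multipliers in (2) are all positive.*

The proof has three steps. First, a tie that holds at generic data is an algebraic identity, so it can be examined at distant datasets, separable or not. Stretching and shearing the data reduce it to an equality of two average scores (Lemma 1). Second, a further deformation turns that equality into a relation $\sum_k\varphi_kw_k\in\mathbb R\ell$ with fixed coefficients (Lemma 4). Third, a minimal such relation either makes two scores parallel or involves only classes tied at the same $d$ examples. With hard labels, both alternatives leave a class that never has the strictly highest score (Lemma 5). Appendices A and B give the details.

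### 4.2 Soft labels make the bias decisive

Without a bias, no condition on the label supports is needed.

**Theorem 2 (Arbitrary supports without a bias).** *In the linear model, for any supports $Y_1,\dots,Y_N$, problem (1) is strictly complementary at every generic separable $X$.*

The hard-label case of Theorem 2 gives the conjecture in its original, bias-free form (Section 5). With a bias, the statement for arbitrary supports is false.

**Theorem 3 (An open set of degenerate datasets).** *Consider the affine model with $K=5$ and*

$$
\begin{array}{c|cccc}
n&1&2&3&4\\\hline
\bar x_n&(-6,\tfrac14)&(-7,-\tfrac14)&(-8,\tfrac14)&(1,0)\\
Y_n&\{2,3\}&\{2,4\}&\{2,3\}&\{1\}
\end{array}
$$

*All sufficiently nearby inputs are separable. For all of them, the pair $(4,5)$ is active and has multiplier zero in every solution of (2).*

**Why the tie persists.** The first three examples force $w_3+w_4=2w_2-\ell$, wherever they are placed nearby. The first four rows sum to zero, and class 1 leads class 2 by one at $x_4$. Their scores there are therefore exactly $1$ and $0$. Class 5, which occurs in no target, has zero weights and lands exactly on the margin. Appendix C verifies the solution.

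## 5 From multipliers to training dynamics

**Strict complementarity is exactly the property that training needs.** The following statement treats both models and both kinds of labels. Its proof adapts the comparison sequence of Soudry et al. (2018).

**Proposition 1 (The residual).** *Let the data be separable, $0<\eta<4/\sigma_{\max}(X)^2$, and $W_0$ arbitrary. The following are equivalent:*

1. *Problem (1) is strictly complementary.*
2. *$W_t-\widehat W\log t$ converges.*
3. *$W_t-\widehat W\log t$ is bounded.*

*For hard labels, they imply that there is a matrix $\widetilde W$ for which*

$$
\alpha_{nk}=\eta e^{-M_{nk}(\widetilde W)},\qquad (n,k)\in\mathcal S, \tag{3}
$$

*solves (2). Moreover, $\eta t\,p_{nk}(W_t)$ tends to $\alpha_{nk}$ on $\mathcal S$ and to zero for the other incorrect pairs.*

Solvability of (3) is the assumption made by Soudry et al. and Ravi et al. Theorem 1 removes it for classifiers with a bias.

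**Corollary 1 (Softmax regression with a bias).** *Under the hypotheses of Theorem 1, for every initialization and every step size as above,*

$$
W_t=\widehat W\log t+W_\infty+o(1),\qquad
\left\|\frac{W_t}{\|W_t\|}-\frac{\widehat W}{\|\widehat W\|}\right\|=O\!\left(\frac1{\log t}\right)
$$

*for some $W_\infty$. Set $\alpha_{nk}=0$ outside $\mathcal S$. At every example with an active pair,*

$$
\frac{p_{nk}(W_t)}{1-p_{ny_n}(W_t)}\longrightarrow\frac{\alpha_{nk}}{\sum_{l\ne y_n}\alpha_{nl}}\qquad(k\ne y_n).
$$

This last limit depends on neither the initialization nor the step size, and it is positive exactly on the active competitors. Proposition 1 also gives a convergent residual under Theorem 2, and an unbounded residual throughout the open set of Theorem 3.

## 6 Conclusion

For classification with a bias and every class represented, the multiclass SVM is nondegenerate almost everywhere, and gradient descent has a convergent residual. The result depends on the structure of the labels: with sparse soft labels, a bias can create degeneracy on an open set. Our counterexample uses both soft labels and an unobserved class. We do not determine whether either feature alone can cause degeneracy in the affine model.

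## References

- D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 2016.
- V. E. Kaszanitzky and B. Schulze. Lifting symmetric pictures to polyhedral scenes. *Ars Mathematica Contemporanea*, 13:31–47, 2017.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- H. Ravi, C. Scott, D. Soudry and Y. Wang. The implicit bias of gradient descent on separable multiclass data. *NeurIPS*, 2024. arXiv:2411.01350.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018. Revised version: arXiv:1710.10345.
- J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 1979.
- C. Thrampoulidis. Implicit optimization bias of next-token prediction in linear models. *NeurIPS*, 2024.
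- K. Wang, V. Muthukumar and C. Thrampoulidis. Benign overfitting in multiclass classification: All roads lead to interpolation. arXiv:2106.10865, 2021.
- W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete & Computational Geometry*, 4:75–95, 1989.
- *Transformers can learn multiclass classification in-context: Isotropy governs generalization.* arXiv:2612.12209, 2026.

## A Proofs supporting the reduction to average scores

### A.1 Systems of ties

A *system* is a set $I$ of pairs $(n,k)$ with $k\ne y_n$. Its tie sets are $T_n=\{y_n\}\cup\{k:(n,k)\in I\}$. Put $c_{nk}=\mathbf 1\{k\notin Y_n\}$. A *solution with targets* $b\in\mathbb R^N$ is a matrix $W$ with $M_{nk}(W)=c_{nk}b_n$ on $I$. Equivalently,

$$
w_k\cdot x_n+c_{nk}b_n\quad\text{is the same for all }k\in T_n. \tag{A.1}
$$

Unless stated otherwise, $b=\mathbf 1$. A *motion* $U$, with rows $u_k$, is a solution with $b=0$. Its *height* $h_n$ is the common value of $u_k\cdot x_n$ on $T_n$. Matrices with equal rows are motions.

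For $A\subseteq[K]$, the *subsystem on $A$* uses the rows in $A$ and imposes (A.1) on the sets $T_n\cap A$.

We call $X$ *regular* for $I$ if the $G_{nk}$, $(n,k)\in I$, are linearly independent. The equations of every subsystem are then independent too. A system is *independent* if generic $X$ is regular for it.

**Transfer principle.** Fix rational targets. On the regular set, the least-norm solution and the orthogonal projector onto the motions are rational functions of $X$ over $\mathbb Q$, with a Gram determinant as denominator. Suppose a polynomial identity in $(X,W)$ with rational coefficients holds at one generic $X$, either for the least-norm solution, for all solutions, or for all motions. It then holds in the same sense at every regular $X$ of the model. This also applies to subsystems.

### A.2 An accidental tie equates two averages

Set $b^*=\mathbf 1$ in the affine model. In the linear model set $b^*=e_m$, where $m$ is the example in the next statement.

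**Lemma 1.** *Let $X$ be generic, $j\notin Y_m$ and $(m,j)\notin I$. Suppose $J=I\cup\{(m,j)\}$ is independent and the least-norm solution of $I$ also solves $J$. Write $x=x_m$, $y=y_m$, $Z=\{Ux:U\text{ is a motion of }I\}$, and*

$$
C_0=\{k:\zeta_k=\zeta_y\ \text{for all }\zeta\in Z\},\qquad
C_1=\{k:\zeta_k=\zeta_j\ \text{for all }\zeta\in Z\}.
$$

*These sets are disjoint, $C_0$ contains the tie set $T_m$ of $I$, and every solution $W$ of $J$ with targets $b^*$ satisfies*

$$
\frac1{|C_0|}\sum_{k\in C_0}w_k\cdot x=\frac1{|C_1|}\sum_{k\in C_1}w_k\cdot x. \tag{A.2}
$$

**Proof.** The inclusion $T_m\subseteq C_0$ is immediate. Since $J$ is independent and $\mathbf 1\in Z$, there is $v\in Z$ with $v_y=0$ and $v_j=1$. Thus $C_0\cap C_1=\varnothing$.

*Step 1: extend the hypothesis.* For arbitrary $X'\in(\mathbb R^d)^N$, define $b_n(X')=\ell\cdot x'_n$ in the affine model and $b(X')=e_m$ in the linear model. We claim that whenever $X'$ is regular for $J$, the least-norm solution of $I$ with targets $b(X')$ solves $J$ with those targets.

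In the affine model, transfer gives this when all last coordinates are one. Rescaling the examples gives it when they are all nonzero, and continuity gives the rest. In the linear model, transfer applied to the examples $x'_n/b_n$ gives the claim for all targets with nonzero entries. Linearity in $b$ then gives it for $e_m$.

*Step 2: keep only the scores at $x$.* Let $X'$ be regular for $J$ with $x'_m=x$. Let $\mathcal Z(X')$ be the affine space of vectors $Wx$, where $W$ solves $I$ at $X'$ with targets $b(X')$. We claim that

$$
\text{the least-norm point }z^*\text{ of }\mathcal Z(X')\text{ satisfies }z^*_y-z^*_j=1. \tag{A.3}
$$

Take $\nu=\ell$ in the affine model and $\nu=x/\|x\|$ in the linear model. Let the linear map $Q_\varepsilon$ send $x$ to $(\nu\cdot x)\nu$ and multiply $\nu^\perp$ by $1/\varepsilon$. Then $b(Q_\varepsilon X')=b(X')$. A matrix $W'$ solves $I$ at $Q_\varepsilon X'$ exactly when $W=W'Q_\varepsilon$ solves it at $X'$, and

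$$
\|W'\|^2=\frac{\|Wx\|^2}{(\nu\cdot x)^2}+\varepsilon^2\|W(\mathrm{Id}-\nu\nu^\top)\|^2 .
$$

Let $z^\varepsilon$ be the value of $Wx$ at the minimizer. Comparison with a fixed solution attaining $z^*$ gives $\|z^\varepsilon-z^*\|^2=\|z^\varepsilon\|^2-\|z^*\|^2=O(\varepsilon^2)$. Step 1 gives $z^\varepsilon_y-z^\varepsilon_j=1$, which proves (A.3).

*Step 3: shear the data.* Let $U$ be a motion of $I$ at $X$ with $h_m=0$, such that $D=\mathbf 1+Ux$ has no zero entry. Put $x'_n=x_n+h_nx$. The substitution $w_k=(\mathrm{Id}+u_kx^\top)w'_k$ is invertible and satisfies

$$
w'_k\cdot x'_n=w_k\cdot x_n\quad(k\in T_n),\qquad w'_k\cdot x=\frac{w_k\cdot x}{D_k}. \tag{A.4}
$$

Hence $X'$ is regular for $I$. Dividing vectors coordinatewise, $v/D$ is the score vector of a motion at $X'$, and it differs at $y$ and $j$. So $X'$ is regular for $J$. The change $b(X')-b(X)$ equals $h$ in the affine model and $0$ in the linear model. In both cases it is linear in $U$.

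Define

$$
Z_0=\{\zeta\in Z:\zeta_y=\zeta_j=0\},\qquad F=\{k:\zeta_k=0\text{ for all }\zeta\in Z_0\}.
$$

Then $Z=\operatorname{span}\{\mathbf 1,v\}\oplus Z_0$, and $C_0,C_1$ are the level sets of $v$ on $F$ at $0$ and $1$. Choose $v'\in Z_0$ with no zero entry outside $F$. Choose motions $U^1,U^2$ with $U^1x=v$ and $U^2x=v'$.

Fix a small $t\ne0$, and take $U=tU^1+RU^2$ with $R$ large. By (A.4),

$$
\mathcal Z(X')=\frac{z^0+tz^1+Rz^2+Z}{\mathbf 1+tv+Rv'}. \tag{A.5}
$$

Here $z^0=Wx$ for the given solution $W$ of $J$, and $z^i$ is the score vector of a solution of $I$ at $X$ whose targets are the change caused by $U^i$. By adding a constant to $z^0$ and an element of $\operatorname{span}\{\mathbf 1,v\}$ to $z^1$, we arrange that

$$
z^0_y=z^1_y=0,\qquad z^0_j=z^1_j=-1.
$$

*Step 4: discard the classes outside $F$.* In (A.5), write an element of $Z$ as $\theta_1\mathbf 1+\theta_2v+\zeta$ with $\zeta\in Z_0$. After minimizing over $\zeta$, the squared norm is $f_R(\theta)+g_R(\theta)$, where $f_R$ is the contribution of $F$.

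The quadratic $f_R$ has a positive definite Hessian independent of $R$, and its minimizer $\theta(R)$ is affine in $R$. The other term has the form

$$
g_R(\theta)=\left\|\Pi_R\left(\frac{z^0+tz^1+Rz^2+\theta_1\mathbf 1+\theta_2v}{\mathbf 1+tv+Rv'}\right)_{[K]\setminus F}\right\|^2
$$

for an orthogonal projector $\Pi_R$. At $\theta(R)$ the vector in parentheses is $O(1)$, and its derivative in $\theta$ is $O(1/R)$. Thus $\nabla g_R(\theta(R))=O(1/R)$. Since $g_R$ is convex, the minimizer of $f_R+g_R$ is $\theta(R)+O(1/R)$.

By (A.3), the gap between coordinates $y$ and $j$ at $\theta(R)$ tends to $1$. This gap is an affine function of $R$, so it also equals $1$ at $R=0$. Consequently, in $\mathbb R^F$, the least-norm point of

$$
z(t)+\operatorname{span}\left\{\mathbf 1,\frac{\mathbf 1}{\mathbf 1+tv}\right\},\qquad z(t)=\frac{z^0+tz^1}{\mathbf 1+tv},
$$

has gap $1$. So does $z(t)$, whereas the second spanning vector has nonzero gap. The least-norm point is therefore $z(t)$ minus its mean, and it is orthogonal to $\mathbf 1/(\mathbf 1+tv)$.

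*Step 5: compare poles.* For each value $a$ of $v$ on $F$, let $\pi_a\in(0,1)$ be the fraction of $F$ at that level. Let $\mu_a$ and $\mu'_a$ be the means of $z^0$ and $z^1$ there. With $s=-1/t$ and $r_a=a\mu_a-\mu'_a$, the orthogonality reads

$$
\sum_a\frac{\pi_a}{s-a}\Big(\mu_a+\frac{r_a}{s-a}\Big)
=\Big(\sum_a\frac{\pi_a}{s-a}\Big)\sum_a\pi_a\Big(\mu_a+\frac{r_a}{s-a}\Big).
$$

This holds for all large $|s|$, so it is an identity of rational functions. The double pole at $a$ gives $\pi_a(1-\pi_a)r_a=0$. Hence every $r_a$ vanishes. The simple poles now show that all $\mu_a$ are equal. In particular $\mu_0=\mu_1$, which is (A.2). ∎

## B Proofs supporting nondegeneracy with a bias

Throughout this appendix the model is affine, $X$ is generic, and the system is independent.

### B.1 Rigid sets

The subsystem on $A$ has $r(A)=\sum_n\max\{|T_n\cap A|-1,0\}$ equations. We use the following published result; see also Kaszanitzky and Schulze (2017).

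**Picture theorem (Whiteley, 1989).** *For generic points $x_n=(\bar x_n,1)\in\mathbb R^d$ and any sets $T_n\subseteq[K]$, the equations $u_k\cdot x_n=h_n$, $k\in T_n$, in the unknowns $(U,h)$ are linearly independent if and only if every nonempty set of them, involving $a$ points and $b$ classes, has at most $a+db-d$ members.*

After eliminating the heights, this says that a family of tie sets is independent exactly when $r(A)\le d(|A|-1)$ for all nonempty $A$. Call $A$ *rigid* if equality holds. Singletons are rigid. Counting dimensions shows that motions of a rigid subsystem have equal rows, so its solution is unique up to a common shift. A *cluster of $A$* is a maximal rigid subset of $A$.

**Lemma 2.** *The following hold in the subsystem on any set $A$.*

1. *If rigid sets $B,B'$ intersect, then $B\cup B'$ and $B\cap B'$ are rigid. Every tie set meeting both $B$ and $B'$ then meets $B\cap B'$. In particular, the clusters partition $A$.*
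2. *If $T_m\cap A\ne\varnothing$ and the cluster of $k$ does not meet $T_m$, some motion has $u_k\cdot x_m\ne h_m$.*
3. *If $k,l$ lie in different clusters, some motion has $u_k-u_l\notin\mathbb R\ell$.*

**Proof.** Term by term, $r(B)+r(B')\le r(B\cup B')+r(B\cap B')$. The inequality is strict if some tie set meets both sets but misses their intersection. The left side equals $d(|B|+|B'|-2)$, which is an upper bound for the right side. This proves (1).

For (2), adding $k$ to $T_m$ increases $r$ only on non-rigid sets. By the picture theorem, the added equation is independent of the others.

For (3), add a new generic example with tie set $\{k,l\}$. The same argument gives a motion with $u_k\ne u_l$. Suppose $u_k-u_l\in\mathbb R\ell$ for all motions. By transfer, this holds at every regular dataset. For $Q$ close to the identity, the dataset $Qx_n/(\ell\cdot Qx_n)$ is regular and has the motion $UQ^{-1}$. Since $d\ge2$, we can choose $Q$ with $Q^{-\top}(u_k-u_l)\notin\mathbb R\ell$, a contradiction. ∎

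### B.2 Deforming around one class

Consider the subsystem on $A$. Choose a *pivot* $p\in A$, a solution $W$ shifted so that $w_p=0$, a motion $U$ of the subsystem on $A\setminus\{p\}$, and $\xi\perp\ell$. Set $h_n=0$ if $T_n$ misses $A\setminus\{p\}$. For small $t$, define the *pivot deformation*

$$
x_n(t)=x_n+th_n\xi,\qquad w_p(t)=0,\qquad
w_k(t)=w_k-\frac{t\,(w_k\cdot\xi)}{1+t\,u_k\cdot\xi}\,u_k\quad(k\ne p). \tag{B.1}
$$

For $k\ne p$, direct substitution gives

$$
w_k(t)\cdot\xi=\frac{w_k\cdot\xi}{1+t\,u_k\cdot\xi},\qquad
w_k(t)\cdot x_n(t)=w_k\cdot x_n+\frac{t\,(h_n-u_k\cdot x_n)(w_k\cdot\xi)}{1+t\,u_k\cdot\xi}. \tag{B.2}
$$

Thus $X(t)$ is a regular dataset of the affine model, and $W(t)$ solves the subsystem at $X(t)$.

The rows of $U$ have a common value $u_B$ on each cluster $B$ of $A\setminus\{p\}$. By Lemma 2(3), the numbers $u_B\cdot\xi$ are distinct for an open dense set of pairs $(U,\xi)$. For such pairs, the functions $t\mapsto(1+t\,u_B\cdot\xi)^{-1}$ are linearly independent.

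Let $\mathcal N(A)$ be the space of *slope relations*: the zero-sum vectors $\varphi\in\mathbb Q^A$ such that $\sum_k\varphi_kw_k\in\mathbb R\ell$ for every solution of the subsystem on $A$. For any vector $\varphi$, write

$$
\varphi^{B,p}=\sum_{k\in B}\varphi_k(e_k-e_p).
$$

Call a zero-sum vector $\psi\in\mathbb Q^A$ *stationary at $m$* if $\sum_k\psi_kw_k(t)\cdot x_m(t)$ is constant along every pivot deformation of the subsystem. These vectors form a vector space over $\mathbb Q$, which contains $e_k-e_l$ for $k,l\in T_m\cap A$.

**Lemma 3.** *Let $\varphi\in\mathcal N(A)$. Then $\varphi^{B,p}\in\mathcal N(A)$ for every $p\in A$ and every cluster $B$ of $A\setminus\{p\}$. Moreover, $\varphi$ is stationary at every example.*

**Proof.** By transfer, $\sum_k\varphi_kw_k(t)\cdot\xi=0$ along each deformation with pivot $p$. By (B.2),

$$
\sum_B\frac{\sum_{k\in B}\varphi_kw_k\cdot\xi}{1+t\,u_B\cdot\xi}=0.
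$$

Linear independence makes every numerator vanish for a dense set of $\xi\perp\ell$, and hence for all of them. Since $w_p=0$, this is the first assertion. Equation (B.1) then shows that $\sum_k\varphi_kw_k(t)$ is a multiple of $\ell$ that does not depend on $t$. Its inner product with $x_m(t)$ is therefore constant. ∎

**Lemma 4.** *If $\psi\in\mathbb Q^A$ is stationary at $m$ and $\psi_k\ne0$ for some $k\notin T_m$, then $\mathcal N(A)\ne\{0\}$.*

**Proof.** Consider the rigid subsets of $A$ that contain $k$ and meet $T_m$. By Lemma 2(1), this family is closed under intersection. If it is nonempty, choose $p\in T_m$ in its smallest member. Otherwise choose any $p\in A\setminus\{k\}$. In both cases the cluster $B$ of $k$ in $A\setminus\{p\}$ misses $T_m$.

The linear form $U\mapsto h_m-u_B\cdot x_m$ is nonzero. This follows from Lemma 2(2) if $T_m$ meets $A\setminus\{p\}$, and from the motions with equal rows otherwise. Stationarity and (B.2) give

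$$
\sum_{B'}\frac{(h_m-u_{B'}\cdot x_m)\sum_{l\in B'}\psi_lw_l\cdot\xi}{1+t\,u_{B'}\cdot\xi}=0,
$$

where $B'$ ranges over the clusters of $A\setminus\{p\}$. For a dense set of $(U,\xi)$, linear independence yields $\sum_{l\in B}\psi_lw_l\cdot\xi=0$. Hence $\psi^{B,p}\in\mathcal N(A)$, and its $k$th entry is nonzero. ∎

### B.3 A slope relation excludes a class

**Lemma 5.** *Suppose the labels are hard and every class has an example. If some solution $W$ gives each example's label the strictly highest score, then $\mathcal N(A)=\{0\}$ for every $A$.*

**Proof.** For $k\ne l$, the function $(w_k-w_l)\cdot x_n$ takes both signs on the data. So no $\mathcal N(A)$ contains $e_k-e_l$.

Suppose the lemma fails. Take a minimal $A$ with a nonzero $\varphi\in\mathcal N(A)$. Let $B$ be maximal among the rigid proper subsets of $A$ containing a chosen class in the support of $\varphi$. For every $p\in A\setminus B$, the set $B$ is a cluster of $A\setminus\{p\}$, so $\varphi^{B,p}\in\mathcal N(A)$ by Lemma 3.

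*Only one class lies outside $B$.* Put $\sigma=\sum_{k\in B}\varphi_k$. If $\sigma=0$, then $\varphi^{B,p}$ is a nonzero relation supported in $B$. The solution on $B$ is unique up to a shift, so this relation lies in $\mathcal N(B)$, contrary to minimality. Thus $\sigma\ne0$. Two classes $p,p'$ outside $B$ would give $\sigma(e_p-e_{p'})\in\mathcal N(A)$, which is impossible. Hence $A=B\cup\{p\}$.

*That class is tied to $B$ at exactly $d$ examples.* Let $H$ be the set of examples whose tie sets contain $p$ and meet $B$. Then $|H|=r(A)-r(B)\le d$. If $|H|<d$, the sets $B$ and $\{p\}$ are different clusters of $A$. Lemma 2(3) then gives a motion with $\sum_k\varphi_ku_k=\sigma(u_B-u_p)\notin\mathbb R\ell$. Adding it to a solution contradicts $\varphi\in\mathcal N(A)$. So $|H|=d$, and $(x_n)_{n\in H}$ is a basis of $\mathbb R^d$.

*The whole relation is tied at those examples.* Fix $n\in H$ and $l\in T_n\cap B$. By Lemma 3, the vector $\psi=\varphi+\varphi_p(e_l-e_p)$ is stationary at $n$ in the subsystem on $A$. It is supported in $B$.

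Consider any pivot deformation of the subsystem on $B$. Since $(x_i)_{i\in H}$ is a basis, its solution extends to the row $p$. Its motion extends as well, by solving $u_p\cdot x_i=h_i$ for $i\in H$. The resulting deformation of $A$ has the same $x_n(t)$ and the same rows on $B$. Thus $\psi$ is also stationary at $n$ in the subsystem on $B$. As $\mathcal N(B)=\{0\}$, Lemma 4 shows that $\psi$ is supported in $T_n$. Therefore the support $P$ of $\varphi$ lies in $T_n$ for every $n\in H$.

*One class can never be predicted.* Write $\sum_k\varphi_kw_k=c\,\ell$. On $T_n$, the scores at $x_n$ are a constant plus the indicator of $y_n$. Extending $\varphi$ by zero, we obtain $\varphi_{y_n}=c$ for all $n\in H$.

Since $\varphi$ takes both signs, there is $k\in P$ with $\varphi_k\ne c$. If $c\ne0$, every label $y_n$ with $n\in H$ lies in $P\setminus\{k\}$. If $c=0$, none lies in $P$. Checking on the basis $(x_n)_{n\in H}$ gives

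$$
\sum_{l\in P}(w_l-w_k)=\mathbf 1\{c\ne0\}\,\ell .
$$

At an example of class $k$, the left side has negative score and the right side has nonnegative score. This is a contradiction. ∎

### B.4 Proof of Theorem 1

By (2) and Carathéodory's theorem for cones, $\widehat W$ is a combination with positive coefficients of linearly independent matrices $G_{nk}$, indexed by some $I\subseteq\mathcal S$. It is therefore the least-norm solution of $I$. It suffices to prove that $I=\mathcal S$. Suppose $(m,j)\in\mathcal S\setminus I$, and let $T_m$ be the tie set of $I$.

First suppose $G_{mj}$ lies in the span of the matrices indexed by $I$. Then $M_{mj}=1$ on every solution of $I$. By transfer, $e_{y_m}-e_j$ is stationary at $m$. Since $j\notin T_m$, Lemma 4 gives a nonzero slope relation. This contradicts Lemma 5 applied to $\widehat W$.

Otherwise $J=I\cup\{(m,j)\}$ is independent. By Lemma 1 and transfer,

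$$
\psi=\frac{\mathbf 1_{C_0}}{|C_0|}-\frac{\mathbf 1_{C_1}}{|C_1|}
$$

is stationary at $m$ for the system $J$. If its support lay in $T_m\cup\{j\}$, we would have $C_0=T_m$ and $C_1=\{j\}$. The two sides of (A.2) would then differ by $1/|T_m|$. So Lemma 4 applies to $J$, and again contradicts Lemma 5. ∎

## C Proofs supporting the soft-label separation

### C.1 Proof of Theorem 2

Choose a basis of $\mathcal E$ among the equality constraints, and apply Carathéodory's theorem to (2) modulo $\mathcal E$. This gives an independent system $I$, containing that basis, whose matrices represent $\widehat W$ with a positive coefficient on each inequality in $I$. In particular, $\widehat W$ is the least-norm solution of $I$.

We claim that every $G_{mj}$ with $(m,j)\in\mathcal S$ lies in the span of these matrices. Otherwise Lemma 1 applies, and we use its notation. Take a solution $W$ of $J$ with targets $e_m$, shifted so that $z=Wx$ has $z_y=0$. For $n\ne m$, let $h_n$ be its common score on $T_n$, and put $x_n(t)=x_n+th_nx$. Keep $x_m(t)=x$.

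As in (A.4), multiplying row $k$ of any matrix by $(\mathrm{Id}+t\,w_kx^\top)^{-1}$ preserves its scores on $T_n$ for $n\ne m$, and divides its score at $x$ by $1+tz_k$. We use this map twice, for small $t$.

Apply it first to the motion $U^1$. The score vector $v$ vanishes on $T_m$, so the result is a motion of $I$ at $X(t)$. By transfer, its scores $1/(1+tz_k)$ are equal on $C_1$. Hence $z_k=z_j=-1$ on $C_1$.

Apply it next to $(1-t)W$. The scores $0$ and $-1$ at $x$ are preserved, so the result solves $J$ at $X(t)$ with targets $e_m$. Transfer of (A.2) gives

$$
\frac1{|C_0|}\sum_{k\in C_0}\frac{(1-t)z_k}{1+tz_k}=-1 .
$$

The value and derivative at $t=0$ show that $z$ has mean $-1$ and mean square $1$ on $C_0$. Thus $z=-1$ throughout $C_0$, contradicting $z_y=0$. This proves the claim.

For each active pair outside $I$, add $\varepsilon G_{mj}$ to the representation of $\widehat W$, and subtract $\varepsilon$ times its expansion over $I$. For small $\varepsilon>0$, all active inequalities have positive coefficients. ∎

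### C.2 Proof of Theorem 3

Use the anchors $y_1=y_2=y_3=2$ and $y_4=1$. Near the stated inputs, $x_1,x_2,x_3$ form a basis. Let $\kappa=x_4/\|x_4\|^2$, and define $\rho$ by $\rho\cdot x_1=\rho\cdot x_3=1$ and $\rho\cdot x_2=-1$. Set

$$
w_1=\kappa,\quad w_2=\frac{\ell-\kappa}3,\quad w_3=w_2-\frac{\ell-\rho}2,\quad w_4=w_2-\frac{\ell+\rho}2,\quad w_5=0.
$$

**Feasibility.** The equality constraints hold, and $M_{14}=M_{23}=M_{34}=M_{42}=M_{45}=1$ identically. The remaining margins are

$$
M_{n1}=\frac{1-4\kappa\cdot x_n}3,\quad M_{n5}=\frac{1-\kappa\cdot x_n}3\quad(n\le3),\qquad
M_{43}=\frac{3-\rho\cdot x_4}2,\quad M_{44}=\frac{3+\rho\cdot x_4}2 .
$$

At the stated inputs, $(\kappa\cdot x_n)_{n\le3}=(-\frac52,-3,-\frac72)$ and $\rho\cdot x_4=0$. All these margins exceed one there, and hence nearby.

**Optimality.** Put $\alpha_{42}=1/\|x_4\|^2$. Define $\alpha_{n3}$ and $\alpha_{n4}$ for $n\le3$ by $-w_k=\sum_{n\le3}\alpha_{nk}x_n$, $k=3,4$, and set all other coefficients to zero. Then $W$ and $\sum\alpha_{nk}G_{nk}$ agree in rows $1,3,4,5$. They agree in row $2$ because the rows of both sum to zero. At the stated inputs,

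$$
(\alpha_{n3})_{n\le3}=\left(-\tfrac23,\tfrac{25}6,-\tfrac{19}6\right),\qquad
(\alpha_{n4})_{n\le3}=\left(\tfrac{10}3,-\tfrac{23}6,\tfrac56\right).
$$

The negative entries belong to equality constraints. The inequality coefficients $\alpha_{14},\alpha_{23},\alpha_{34},\alpha_{42}$ are positive and remain so nearby. Thus $W=\widehat W$ on a neighborhood.

The only active pair involving class 5 is $(4,5)$. Row 5 of (2) therefore gives $\alpha_{45}x_4=0$ for every choice of multipliers. ∎

## D Proofs supporting the training dynamics

We prove Proposition 1. Note that $\widehat W\perp\mathcal E$ and

$$
-\nabla\mathcal L(W)=\sum_n\sum_{k\ne y_n}(p_{nk}(W)-q_{nk})G_{nk}. \tag{D.1}
$$

Choose $\delta\in(0,1]$ such that every inactive inequality has $M_{nk}(\widehat W)\ge1+\delta$. Uniformly for $W$ within a fixed distance of $\widehat W\log t$,

$$
p_{nk}=\Theta(1)\ \ (k\in Y_n),\qquad p_{nk}=\Theta(1/t)\ \ ((n,k)\in\mathcal S),\qquad p_{nk}=O(t^{-1-\delta})\ \ \text{otherwise}. \tag{D.2}
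$$

**Boundedness implies strict complementarity.** Sum the updates using (D.1), work modulo $\mathcal E$, and divide by $\log t$. By (D.2), the active coefficients stay in a compact subinterval of $(0,\infty)$, and the inactive coefficients tend to zero. A convergent subsequence gives positive multipliers in (2).

**A comparison sequence.** Now assume (2) holds with positive multipliers $\alpha^\circ$. Write $\mathcal L=\mathcal L_0+\mathcal L_1$, where $\mathcal L_0$ is the cross-entropy with each softmax restricted to $Y_n$, and

$$
\mathcal L_1(W)=\sum_n\log\Big(1+\gamma_n(W)\sum_{k\notin Y_n}e^{-M_{nk}(W)}\Big),\qquad
\gamma_n(W)=\Big(\sum_{k\in Y_n}e^{-M_{nk}(W)}\Big)^{-1}.
$$

Both $\mathcal L_0$ and $\gamma_n$ depend only on the projection of $W$ onto $\mathcal E$. On $\mathcal E$, the function $\mathcal L_0$ is coercive and has positive definite Hessian. Let $E_0\in\mathcal E$ be its minimizer and $\mathcal H$ its Hessian there. Let $\widetilde W$ minimize

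$$
\sum_{(n,k)\in\mathcal S}\Big(\eta\gamma_n(E_0)e^{-M_{nk}(E_0+W)}+\alpha^\circ_{nk}M_{nk}(W)\Big)
$$

over $W\in\mathcal E^\perp$. The minimum exists because each summand is coercive in its margin. Stationarity shows that $\alpha_{nk}=\eta\gamma_n(E_0)e^{-M_{nk}(E_0+\widetilde W)}$ also solves (2).

For $E_1\in\mathcal E$, put $V_t=\widehat W\log t+E_0+\widetilde W+E_1/t$. Expanding the two gradients gives

$$
-\eta\nabla\mathcal L(V_t)=\frac{\widehat W+E_2-\eta\mathcal HE_1}{t}+O(t^{-1-\delta}),
$$

where $E_2\in\mathcal E$ does not depend on $E_1$. Choose $E_1$ with $\eta\mathcal HE_1=E_2$. Then

$$
\Delta_t:=V_{t+1}-V_t+\eta\nabla\mathcal L(V_t)=O(t^{-1-\delta}).
$$

**Convergence.** Let $R_t=W_t-V_t$ and $\Gamma_t=\nabla\mathcal L(W_t)-\nabla\mathcal L(V_t)$, so that $R_{t+1}=R_t-\eta\Gamma_t-\Delta_t$. The loss is convex and $\beta$-smooth with $\beta=\sigma_{\max}(X)^2/2$. Cocoercivity of its gradient gives

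$$
\|R_t-\eta\Gamma_t\|^2\le\|R_t\|^2-\eta(2-\eta\beta)\langle\Gamma_t,R_t\rangle .
$$

Since $\eta\beta<2$ and $\sum_t\|\Delta_t\|<\infty$, the sequence $\|R_t\|$ converges and $\sum_t\langle\Gamma_t,R_t\rangle<\infty$.

Let $\Pi$ project onto the span of $\mathcal E$ and the active matrices. The Hessian of $\mathcal L$ in direction $U$ is $\sum_n\operatorname{Var}_{p_n}(Ux_n)$, which is at least $\sum_{n,k}p_{ny_n}p_{nk}M_{nk}(U)^2$. Applying (D.2) on the segment from $V_t$ to $W_t$ gives $\langle\Gamma_t,R_t\rangle\ge c\|\Pi R_t\|^2/t$ for some $c>0$. Hence $\sum_t\|\Pi R_t\|^2/t<\infty$.

By (D.1) and (D.2), the increments of $R_t-\Pi R_t$ are $O(t^{-1-\delta})$, so this component converges. Therefore $\|\Pi R_t\|$ converges too, and the preceding sum forces its limit to be zero. Thus $W_t-\widehat W\log t$ converges. Convergence implies boundedness, which completes the equivalence.

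**Hard labels.** Here $E_0=0$ and $\gamma_n=1$, so the multipliers constructed above satisfy (3). Since $\Pi R_t\to0$ and $p_{ny_n}\to1$, we have $\eta t\,p_{nk}(W_t)\to\alpha_{nk}$ on $\mathcal S$. The other limits follow from (D.2). This proves Proposition 1. Corollary 1 follows from it and the uniqueness of the multipliers in Theorem 1. ∎
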